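# Sharp bounds for the representation of maximal monotone operators by autoconjugate functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every maximal monotone operator $M$ on a real Banach space is represented by an autoconjugate function $q$ such that $f_M\le q\le 2f_M-c$, where $f_M$ is the Fitzpatrick function and $c$ is the coupling. More generally, for $k\ge2$, such an operator is $(2k-2)$-cyclically monotone if and only if some autoconjugate function lies between its Fitzpatrick function $F_k$ of order $k$ and $c+\frac{k}{k-1}(F_k-c)$. The constants are optimal. When a composition or a sum of maximal monotone operators is maximal monotone, we recover its Fitzpatrick function from those of the data, with an explicit error bound.

**Résumé**

**Des bornes optimales pour la représentation des opérateurs maximaux monotones par des fonctions autoconjuguées.** Tout opérateur maximal monotone sur un espace de Banach réel admet une représentation autoconjuguée dont l'écart au couplage est au plus le double de celui de la fonction de Fitzpatrick. Un encadrement analogue d'ordre $k$, de constante optimale $k/(k-1)$, caractérise parmi ces opérateurs ceux qui sont $(2k-2)$-cycliquement monotones. Nous calculons aussi la fonction de Fitzpatrick des compositions et des sommes qui sont maximales monotones.

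## Version française abrégée

Soient $X$ un espace de Banach réel, $Z:=X\times X^*$ et $c(x,x^*):=\langle x^*,x\rangle$. Pour une fonction $g$ sur $Z$, posons
$$g^\#(x,x^*):=\sup_{(y,y^*)\in Z}\{\langle x^*,y\rangle+\langle y^*,x\rangle-g(y,y^*)\},$$
et disons que $g$ est autoconjuguée si $g^\#=g$. D'après Penot [13] et Svaiter [17], tout opérateur maximal monotone $M$ admet une représentation autoconjuguée comprise entre $f_M:=(c+\iota_M)^\#$ et $p_M:=f_M^\#$. Nous montrons qu'on peut la choisir proche de $f_M$.

*L'encadrement optimal*

**Théorème 0.1.** *Une partie non vide $M$ de $Z$ est maximale monotone si et seulement s'il existe une fonction autoconjuguée $q$ telle que $M=\{q=c\}$ et $f_M\le q\le 2f_M-c$.*

**Théorème 0.2.** *Soient $M$ maximal monotone et $F_k$ sa fonction de Fitzpatrick d'ordre $k\ge2$. Alors $M$ est $(2k-2)$-cycliquement monotone si et seulement s'il existe $q$ autoconjuguée vérifiant $F_k\le q\le c+\frac k{k-1}(F_k-c)$. Si $X\neq\{0\}$, aucune constante plus petite ne convient pour tous ces opérateurs.*

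*Le cas d'égalité*

**Théorème 0.3.** *Soit $M$ maximal monotone. Si $M$ est affine, $2f_M-c$ est autoconjuguée. La réciproque est vraie si $X$ est réflexif.*

*Des règles de calcul*

L'énoncé suivant s'applique aux compositions et aux sommes, lorsqu'elles sont maximales monotones.

**Proposition 0.4.** *Soient $M$ maximal monotone et $g\ge f_M$ une fonction égale à $c$ sur $M$. Pour $t>1$ on a $f_M\le(c+t(g-c))^\#\le c+\frac t{t-1}(f_M-c)$.*

## 1. Introduction

A maximal monotone operator $M$ is in general represented by many closed convex functions. The least one is the Fitzpatrick function $f_M$ [11]. Its conjugate $p_M$ was studied by Penot [13]. Between them lie the autoconjugate representations, which play for $M$ the role that $\varphi(x)+\varphi^*(x^*)$ plays for $\partial\varphi$. Their existence is Theorem 3.3 of [13] for reflexive spaces, and was proved by Svaiter [17] for all Banach spaces. In reflexive spaces, formulas were given by Penot and Zălinescu [14], under a qualification condition, and by Bauschke and Wang [5]; see also [7,9].

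These results do not keep the representation $q$ close to $f_M$. The bound $q\le p_M$ is void off the graph of a continuous linear operator. The functions of [5,14] may be infinite where $f_M$ is finite. The choice $q=f_M$ is possible only for the exceptional operators studied in [1].

Here we show that, in any Banach space, one can always achieve
$$f_M-c\ \le\ q-c\ \le\ 2(f_M-c).$$
This is the first of a sequence of sharp estimates, with constants $k/(k-1)$, for the Fitzpatrick functions of order $k$ introduced in [2]. The estimate of order $k$ characterizes the maximal monotone operators which are $(2k-2)$-cyclically monotone.

The proof applies the minimality argument of [12,13,17] to a function which need not be convex. The inequality that allows this (Proposition 2.3) is known for $k=2$ [10,18]. To our knowledge, this use of it is new, and so is the inequality for $k\ge3$. As in [13], the existence proof is not constructive.

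## 2. A representation with optimal bounds

Let $X$ be a real Banach space and let $Z:=X\times X^*$. Operators are identified with their graphs. For $z=(x,x^*)$, $w=(y,y^*)$ and $g:Z\to\overline{\mathbb R}$ we put
$$c(z):=\langle x^*,x\rangle,\qquad [z,w]:=\langle x^*,y\rangle+\langle y^*,x\rangle,\qquad g^\#(z):=\sup_{w\in Z}\{[z,w]-g(w)\}.$$
In the notation of [13], $g^\#=(g^*)^{\mathsf T}$. Since $[z,w]-c(z)-c(w)=-c(z-w)$, one has
$$g^\#(z)-c(z)=\sup_{w\in Z}\{-c(z-w)-(g-c)(w)\}.\tag{1}$$

A function $q$ is *autoconjugate* if $q^\#=q$. It is then proper, closed and convex, and
$$q(z)+q(w)\ge[z,w]\qquad\forall z,w\in Z.\tag{2}$$
Taking $w=z$ in (2) gives $q\ge c$. We say that $q$ *represents* $M$ if $M=\{q=c\}$.

For a nonempty $M\subset Z$ with indicator function $\iota_M$, let $f_M:=(c+\iota_M)^\#$ and $p_M:=f_M^\#$. Then $p_M^\#=f_M$, and $p_M\le c$ on $M$. We also use the gap
$$\gamma_M(z):=f_M(z)-c(z)=\sup_{m\in M}\{-c(z-m)\}.$$
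If $M$ is maximal monotone, this formula shows that $\gamma_M\ge0$ and that $M=\{\gamma_M=0\}$ [11].

Following [2], for $k\ge2$ we set
$$F_k(x,x^*):=\sup\Big\{\langle x^*,a_1\rangle+\sum_{i=1}^{k-1}\langle a_i^*,a_{i+1}-a_i\rangle:\ (a_i,a_i^*)\in M\ \ (1\le i<k),\ a_k=x\Big\}.$$
Then $f_M=F_2\le F_3\le\cdots$, since points may be repeated. With $F_1:=c$, one has for $k\ge1$
$$F_{k+1}(x,x^*)=\sup_{(a,a^*)\in M}\{F_k(a,x^*)+\langle a^*,x-a\rangle\}.\tag{3}$$
Recall that $M$ is *$n$-cyclically monotone* if $\sum_{i=1}^n\langle a_i^*,a_{i+1}-a_i\rangle\le0$ whenever $(a_i,a_i^*)\in M$ and $a_{n+1}=a_1$. For $n=2$ this is monotonicity. Finally, for $k\ge2$, let
$$h_k:=c+\frac k{k-1}(F_k-c).$$

Our main results are the following two theorems.

**Theorem 2.1.** *A nonempty subset $M$ of $Z$ is maximal monotone if and only if it is represented by an autoconjugate function $q$ such that*
$$f_M\le q\le\min(p_M,\ 2f_M-c).$$

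**Theorem 2.2.** *Let $M$ be maximal monotone and let $2\le j\le k$ be integers. The following conditions are equivalent:*

(a) *$M$ is $(2j-2)$-cyclically monotone;*

(b) *$F_j$ is majorized by an autoconjugate function;*

(c) *$M$ is represented by an autoconjugate function $q$ such that $F_j\le q\le\min(p_M,h_k)$.*

For $j=2$, condition (a) always holds. Thus the upper bound $h_k$ is available for every maximal monotone operator and each $k$. The constants cannot be lowered in any nonzero Banach space, even for gradients.

**Example 1.** Let $\ell\in X^*$ and $e\in X$ satisfy $\langle\ell,e\rangle=1$, and let $Mx:=\langle\ell,x\rangle\ell$. Put $r:=\langle\ell,x\rangle$. Minimizing over real numbers $\alpha_i$ with $\alpha_0=s$ and $\alpha_k=r$, one finds, as for the identity in [2],
$$F_k(x,s\ell)=\frac{r^2+s^2}2-\frac12\min\sum_{i=1}^k(\alpha_i-\alpha_{i-1})^2=rs+\frac{k-1}{2k}(r-s)^2.$$
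Suppose $q$ is autoconjugate and $q-c\le\kappa(F_k-c)$. Then (2) gives $1\le q(0,\ell)+q(e,0)\le\kappa(k-1)/k$. Hence $\kappa\ge k/(k-1)$.

Both theorems rest on the next inequality, which requires no cyclic monotonicity.

**Proposition 2.3.** *Let $M$ be maximal monotone and let $k\ge2$. For all $z,w\in Z$,*
$$(F_k-c)(z)+(F_k-c)(w)\ge-\frac{k-1}k\,c(z-w).\tag{4}$$
*Equivalently, $h_k$ satisfies* (2).

To bound $F_k$ from below one would like to use points of $M$ lying over a given line of $X$. There may be no such point. The following lemma provides a substitute: the pair $(s,t)$ behaves like a point $(x+se,a^*)\in M$ with $\langle a^*,e\rangle=t$. Its first step adapts to the plane the Fenchel duality argument of Simons and Zălinescu [15].

**Lemma 2.4.** *Let $M$ be maximal monotone, let $x,e\in X$, $d>0$ and $\lambda\in\mathbb R$. There exist $s,t\in\mathbb R$ such that $t+ds=\lambda$ and*
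$$F_{i+1}(x+re,v^*)\ge F_i(x+se,v^*)+t(r-s)\qquad\forall i\ge1,\ r\in\mathbb R,\ v^*\in X^*.\tag{5}$$

*Proof.* Define on $\mathbb R^2$
$$G(r,\tau):=\inf\{f_M(x+re,b^*)-\langle b^*,x\rangle:\ b^*\in X^*,\ \langle b^*,e\rangle=\tau\},$$
$$\psi(r,\tau):=r\tau-\frac{(\tau+dr-\lambda)^2}{4d}=-\frac{(\tau-dr)^2}{4d}+\frac{\lambda(\tau+dr)}{2d}-\frac{\lambda^2}{4d}.$$
The function $G$ is convex, and $\psi$ is finite and concave. Since $f_M\ge c$, we have $G(r,\tau)\ge r\tau\ge\psi(r,\tau)$. By the sandwich theorem there are $s,t,\beta\in\mathbb R$ such that
$$\psi(r,\tau)\le tr+s\tau-\beta\le G(r,\tau)\qquad\forall (r,\tau)\in\mathbb R^2.$$
(If $G\equiv+\infty$, take any tangent plane to $\psi$.)

On the line $\tau=dr$ the first inequality reads $\lambda r-\lambda^2/(4d)\le(t+ds)r-\beta$ for all $r$. Hence $t+ds=\lambda$. At $(r,\tau)=(s,t)$ it then gives $\beta\le st$. The second inequality now yields
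$$f_M(x+re,b^*)\ge\langle b^*,x+se\rangle+t(r-s)\qquad\forall r\in\mathbb R,\ b^*\in X^*.$$

By its definition, $F_i(\cdot,v^*)$ is the supremum of a family of continuous affine functions $\langle b^*,\cdot\rangle-\alpha$. For each of them, (3) gives
$$F_{i+1}(x+re,v^*)\ge f_M(x+re,b^*)-\alpha\ge\langle b^*,x+se\rangle-\alpha+t(r-s).$$
Taking the supremum over the family proves (5). ∎

*Proof of Proposition 2.3.* Let $z=(x,x^*)$, $w=(y,y^*)$, $e:=y-x$ and $d:=-c(z-w)=\langle x^*-y^*,e\rangle$. Since $F_k\ge c$, we may assume $d>0$. Put
$$(s_0,t_0):=(0,\langle y^*,e\rangle),\qquad(s_k,t_k):=(1,\langle x^*,e\rangle).$$
For $0<i<k$, let $(s_i,t_i)$ be given by Lemma 2.4 with $\lambda=t_0+2di/k$. Then $t_i+ds_i=t_0+2di/k$ for all $0\le i\le k$. Thus $\sigma_i:=s_i-s_{i-1}$ and $\tau_i:=t_i-t_{i-1}$ satisfy $\tau_i+d\sigma_i=2d/k$, whence
$$\sigma_i\tau_i\le\frac{(\tau_i+d\sigma_i)^2}{4d}=\frac d{k^2}.$$

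Starting from $y=x+s_ke$, apply (5) successively with the pairs $(s_{k-1},t_{k-1}),\dots,(s_1,t_1)$. This gives
$$F_k(w)\ge\langle y^*,x+s_1e\rangle+\sum_{i=2}^kt_{i-1}\sigma_i=\langle y^*,x\rangle+\sum_{i=1}^kt_{i-1}\sigma_i.$$
Starting from $x=x+s_0e$ and using the same pairs in the opposite order, we get
$$F_k(z)\ge\langle x^*,x+s_{k-1}e\rangle-\sum_{i=1}^{k-1}t_i\sigma_i=\langle x^*,y\rangle-\sum_{i=1}^kt_i\sigma_i.$$
Therefore
$$F_k(z)+F_k(w)\ge[z,w]-\sum_{i=1}^k\sigma_i\tau_i\ge c(z)+c(w)+d-\frac dk,$$
which is (4). ∎

The last ingredient is known: see [13, Proposition 3.4] and [17] for convex functions, and [12] for general conjugations. We give the short proof because our function $u$ need not be convex.

**Lemma 2.5.** *If $u:Z\to\mathbb R\cup\{+\infty\}$ satisfies* (2), *there is an autoconjugate function $q\le u$.*

*Proof.* Let $\mathcal F$ be the set of functions $v:Z\to\mathbb R\cup\{+\infty\}$ which satisfy (2) and $v\le u$. They all majorize $c$, and the infimum of a nonempty totally ordered subset of $\mathcal F$ belongs to $\mathcal F$. By Zorn's lemma, $\mathcal F$ has a minimal element $q$, and $q\ge\max(q^\#,c)$ by (2).

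Given $z$, replace the single value $q(z)$ by $\max(q^\#(z),c(z))$. The resulting function is still in $\mathcal F$, so that $q=\max(q^\#,c)$. At a point where $q(z)=c(z)$ one has $q^\#(z)\ge[z,z]-q(z)=c(z)$. Hence $q=q^\#$. ∎

*Proof of Theorem 2.2.* To a sequence $\mathbf a=(a_i,a_i^*)_{1\le i<j}$ in $M$ associate
$$\zeta(\mathbf a):=(a_1,a_{j-1}^*),\qquad\pi(\mathbf a):=\sum_{i=1}^{j-1}\langle a_i^*,a_i\rangle-\sum_{i=1}^{j-2}\langle a_i^*,a_{i+1}\rangle.$$
The definition of $F_j$ gives
$$F_j=\sup_{\mathbf a}\{[\,\cdot\,,\zeta(\mathbf a)]-\pi(\mathbf a)\},\qquad F_j^\#(\zeta(\mathbf a))\le\pi(\mathbf a).\tag{6}$$
For two such sequences, $[\zeta(\mathbf a),\zeta(\mathbf b)]-\pi(\mathbf a)-\pi(\mathbf b)$ is the cyclic sum of the $2j-2$ points obtained by concatenating $\mathbf a$ and $\mathbf b$. Thus (a) is equivalent to
$$F_j(\zeta(\mathbf a))\le\pi(\mathbf a)\qquad\text{for all }\mathbf a.\tag{7}$$

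Clearly (c) implies (b). If $q\ge F_j$ is autoconjugate, then $F_j\le q=q^\#\le F_j^\#$, and (7) follows from (6). So (b) implies (a).

Assume (a). By (6) and (7), $F_j^\#\ge F_j$. Also $h_k\ge F_k\ge F_j$. Hence $u:=\min(h_k,F_j^\#)$ majorizes $F_j$. We check that $u$ satisfies (2). If $u=h_k$ at both $z$ and $w$, this is Proposition 2.3. Otherwise we may assume $u(w)=F_j^\#(w)$, and then
$$u(z)+u(w)\ge F_j(z)+F_j^\#(w)\ge[z,w].$$

Lemma 2.5 provides an autoconjugate $q\le u$. By (6), $q(\zeta(\mathbf a))\le\pi(\mathbf a)$ for all $\mathbf a$, so that $q=q^\#\ge F_j$. Finally $f_M\le F_j\le q\le F_j^\#\le p_M$, which shows that $\{q=c\}=M$. ∎

*Proof of Theorem 2.1.* Necessity is the case $j=k=2$ of Theorem 2.2. Conversely, given such a $q$, the set $M=\{q=c\}$ is monotone by (2). If $z$ is monotonically related to $M$, then $\gamma_M(z)\le0$. Thus $0\le(q-c)(z)\le2\gamma_M(z)\le0$, and $z\in M$. ∎

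Without reflexivity, the bound $q\le2f_M-c$ cannot be omitted from this characterization. Indeed, by [8,19] there are maximal monotone operators $S,T$ with $\operatorname{dom}S\cap\operatorname{int}\operatorname{dom}T\ne\emptyset$ whose sum is not maximal. Let $q_S,q_T$ be autoconjugate representations of them, and let
$$q(x,x^*):=\inf_{v^*\in X^*}\{q_S(x,v^*)+q_T(x,x^*-v^*)\}.$$
Under this domain condition, [16, Theorem 4.2] asserts that $q^\#$ is given by the same formula with $q_S^\#,q_T^\#$, and that the infimum is attained. So $q$ is autoconjugate and represents $S+T$.

Theorem 2.1 also compares the enlargement $M^\varepsilon:=\{\gamma_M\le\varepsilon\}$ of [10] with an enlargement which is additive in the sense of [9,17].

**Corollary 2.6.** *Every maximal monotone operator $M$ has an autoconjugate representation $q$ such that $\operatorname{dom}q=\operatorname{dom}f_M$ and such that the sets $E(\varepsilon):=\{q-c\le\varepsilon\}$, $\varepsilon\ge0$, satisfy*
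$$M^{\varepsilon/2}\subset E(\varepsilon)\subset M^\varepsilon,\qquad c(z-w)\ge-\varepsilon-\varepsilon'\quad\forall z\in E(\varepsilon),\ w\in E(\varepsilon').$$

*Proof.* Use $\gamma_M\le q-c\le2\gamma_M$ and (2). ∎

## 3. Other representations and the case of equality

The classical autoconjugate representations satisfy no estimate of this kind, even for subdifferentials on the line.

**Example 2.** Let $X=\mathbb R$, $\varphi=-\ln$ and $M=\partial\varphi$. On $Q:=\mathbb R_+\times\mathbb R_-$ put $s:=\sqrt{-xx^*}$. Then $f_M=1-2s$ on $Q$ and $f_M=+\infty$ elsewhere [3, Example 3.4]. The function $\varphi(x)+\varphi^*(x^*)$ and the representations of [14] and [5] are all infinite at the origin [7, Theorem 5.1]. So none of them satisfies $q-c\le\kappa\gamma_M$ with a finite $\kappa$.

A function as in Theorem 2.1 is
$$q:=(2-s)_+^2-2\ \text{ on }Q,\qquad q:=+\infty\ \text{ elsewhere}.$$
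Indeed, let $z\in Q$ and $r\ge0$. The supremum of $[z,w]$ over the $w\in Q$ with $c(w)=-r^2$ is $-2sr$. Hence
$$q^\#(z)=\sup_{r\ge0}\{2-2sr-(2-r)_+^2\}=q(z).$$
For $z\notin Q$, taking $w$ on the boundary of $Q$ gives $q^\#(z)=+\infty$. Moreover $\{q=c\}=M$, and $q\le(2-s)^2-2=2f_M-c$ on $Q$.

We now ask when the upper bound is itself autoconjugate. The convexity of $f_M$ can be written, for $0<\theta<1$, as
$$\gamma_M((1-\theta)z+\theta w)\le(1-\theta)\gamma_M(z)+\theta\gamma_M(w)+\theta(1-\theta)c(z-w).\tag{8}$$
If $M$ is affine, it is invariant under homotheties centered at its points, so that
$$\gamma_M(m+\mu(z-m))=\mu^2\gamma_M(z)\qquad\forall m\in M,\ z\in Z,\ \mu\in\mathbb R\setminus\{0\}.\tag{9}$$

**Theorem 3.1.** *Let $M$ be maximal monotone. If $M$ is an affine subspace of $Z$, then $h:=2f_M-c$ is autoconjugate, and it is the only autoconjugate function majorized by $h$. Conversely, if $X$ is reflexive and $h$ is autoconjugate, then $M$ is affine.*

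For a continuous linear operator on a reflexive space, $h$ is the function of [7, Theorem 3.1].

*Proof.* Let $M$ be affine. Proposition 2.3 gives $h^\#\le h$. If $\gamma_M(z)<+\infty$, take $w=2m-z$ with $m\in M$ in (1). By (9),
$$h^\#(z)-c(z)\ge\sup_{m\in M}\{-4c(z-m)\}-2\gamma_M(z)=2\gamma_M(z).$$
If $\gamma_M(z)=+\infty$, taking $w\in M$ gives $h^\#(z)=+\infty$. Thus $h^\#=h$. If $q\le h$ is autoconjugate, then $q=q^\#\ge h^\#=h$.

Now let $X$ be reflexive and let $h$ be autoconjugate, hence convex. We identify $Z$ with its dual through $[\cdot,\cdot]$. Let $m\in\operatorname{dom}\partial p_M$ and $z\in\partial p_M(m)$, so that $m\in\partial f_M(z)$. For $a\in Z$ and $0<\theta<1$,
$$\theta\,(h(z+a)-h(z))\ge h(z+\theta a)-h(z)\ge\theta[2m-z,a]-\theta^2c(a).$$
Dividing by $\theta$ and letting $\theta\to0$, we see that $w:=2m-z$ belongs to $\partial h(z)$. Hence $h(z)+h(w)=[z,w]$, that is, $2\gamma_M(z)+2\gamma_M(w)=-c(z-w)$. Then (8) with $\theta=1/2$ gives $\gamma_M(m)\le0$, so $m\in M$.

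By the Brøndsted–Rockafellar theorem, $\operatorname{dom}\partial p_M$ is dense in $\operatorname{dom}p_M$. Since $M$ is closed and contained in $\operatorname{dom}p_M$, we obtain that $M=\operatorname{dom}p_M$ is convex. A maximal monotone convex set is affine (see [6]). Indeed, differences of points of its affine hull lie in $\mathbb R_+(M-M)$, so that this hull is monotone. ∎

The constant $2$ is optimal for each single operator which has a nondegenerate point of differentiability. At such a point, the bound also determines the second order behavior of $q$.

**Proposition 3.2.** *Let $X\ne\{0\}$ be a Hilbert space. Let $M$ be maximal monotone, single-valued with nonempty values near $x_0$, and Fréchet differentiable at $x_0$. Suppose that its derivative $L$ satisfies $\langle Lu,u\rangle\ge\delta\|u\|^2$ for some $\delta>0$ and all $u\in X$. Let $q$ be autoconjugate, with $q-c\le\kappa\gamma_M$ near $z_0:=(x_0,Mx_0)$ for some $\kappa>0$. Then $\kappa\ge2$. If $\kappa=2$, then*
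$$\lim_{t\downarrow0}t^{-2}(q-c)(z_0+ta)=2\gamma_L(a)\qquad\forall a\in Z.$$

*Proof.* By (1), translating $q-c$ preserves autoconjugacy, so we may assume $z_0=0$. We first show that
$$\lim_{t\downarrow0}t^{-2}\gamma_M(ta)=\gamma_L(a)\qquad\forall a\in Z.\tag{10}$$
Put $K:=\|L\|+\delta$. Choose $\rho>0$ such that, for $\|v\|\le2\rho$, the set $Mv$ is a single point with $\langle Mv,v\rangle\ge\frac\delta2\|v\|^2$ and $\|Mv\|\le K\|v\|$. Put $\sigma:=\delta\rho/(16K)$.

Let $(u,u^*)\in M$ with $\lambda:=\|u\|/\rho>2$. For $\|\eta\|\le\sigma$ let $v:=u/\lambda+\eta$, so that $\rho/2\le\|v\|\le2\rho$. Using $\langle u^*,u\rangle\ge0$ and monotonicity, we get
$$\langle u^*,u-\eta\rangle\ge\langle u^*,u-v\rangle\ge\langle Mv,(\lambda-1)v-\lambda\eta\rangle\ge\lambda\|v\|\Big(\frac\delta4\|v\|-K\sigma\Big)\ge\frac{\delta\rho}{32}\|u\|.$$
Hence $\langle u^*,u\rangle\ge\sigma\|u^*\|+\frac{\delta\rho}{32}\|u\|$.

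Now $f_M(ta)=\sup_{m\in M}\{t[a,m]-c(m)\}$, and $m=0$ contributes $0$. For small $t$, the points just considered contribute negative values. A remaining point $(u,Mu)$ contributes at most $Ct\|u\|-\frac\delta2\|u\|^2$, where $C$ depends only on $a$ and $K$. So the supremum may be restricted to $\|u\|\le2Ct/\delta$. The same is true for $f_L(ta)=t^2f_L(a)$. On this ball, replacing $Mu$ by $Lu$ changes the expression by $o(t^2)$, uniformly. This proves (10).

The function $\gamma_L$ is finite, since $L$ is coercive. It is positive off the graph of $L$, since $L$ is maximal monotone. By (2), for $a,b\in Z$ and small $t$,
$$-t^2c(a-b)-\kappa\gamma_M(tb)\le(q-c)(ta)\le\kappa\gamma_M(ta).$$
Take $b=2m-a$ with $m$ in the graph of $L$, use (9) and (10), and then take the supremum over $m$. We obtain
$$(4-\kappa)\gamma_L(a)\le\liminf_{t\downarrow0}\frac{(q-c)(ta)}{t^2}\le\limsup_{t\downarrow0}\frac{(q-c)(ta)}{t^2}\le\kappa\gamma_L(a).$$
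Both assertions follow. ∎

## 4. Calculus rules for the functions $f_M$ and $p_M$

The rules of [13, Section 4] produce some representation of a composition or of a sum. In general it is neither $f_M$ nor $p_M$. The description of $f_{S+T}$ is a question raised by Fitzpatrick (see [3,14]). We show how to recover both functions from an arbitrary representation. Maximality is assumed here: we give no new qualification condition.

**Proposition 4.1.** *Let $M$ be maximal monotone and let $g\ge f_M$ be a function which coincides with $c$ on $M$. For $t>1$ put $g_t:=(c+t(g-c))^\#$. Then*
$$\gamma_M\le g_t-c\le\frac t{t-1}\,\gamma_M.$$
*In particular $f_M=\inf_{t>1}g_t$ and $p_M=\sup_{t>1}g_t^\#$. The upper bound is an equality when $M$ is affine and $g=f_M$.*

*Proof.* By (1), $g_t(z)-c(z)=\sup_w\{-c(z-w)-t(g-c)(w)\}$. Restricting $w$ to $M$ gives the lower bound. Since $\gamma_M\ge0$, relation (8) with $\theta=1-1/t$ gives
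$$-c(z-w)\le\frac t{t-1}\gamma_M(z)+t\gamma_M(w).$$
As $\gamma_M\le g-c$, the upper bound follows. The formula for $f_M$ is obtained by letting $t\to+\infty$, and the one for $p_M$ by conjugation.

Let $M$ be affine, $g=f_M$ and $\gamma_M(z)<+\infty$. Taking $w=m-(z-m)/(t-1)$ with $m\in M$ and using (9), we get
$$g_t(z)-c(z)\ge\frac{t^2-t}{(t-1)^2}\gamma_M(z)=\frac t{t-1}\gamma_M(z).$$
If $\gamma_M(z)=+\infty$, equality follows from the lower bound. ∎

**Corollary 4.2.** *Let $A:X\to Y$ be a continuous linear map between Banach spaces. Assume that $N:Y\rightrightarrows Y^*$ and $M:=A^{\mathrm T}NA$ are maximal monotone. Then, for $t>1$, the function*
$$e_t(x,x^*):=\sup_{u\in X,\ v^*\in Y^*}\{\langle A^{\mathrm T}v^*-x^*,x-u\rangle-t\gamma_N(Au,v^*)\}$$
*satisfies $(1-1/t)\,e_t\le\gamma_M\le e_t$.*

*Proof.* Let $g(u,u^*):=\inf\{f_N(Au,v^*):A^{\mathrm T}v^*=u^*\}$. Restricting the supremum which defines $f_N$ to the points of $N$ lying over the range of $A$ shows that $g\ge f_M$. Also $g\le c$ on $M$, because $\gamma_N$ vanishes on $N$. So Proposition 4.1 applies, and $g_t-c=e_t$ by (1). ∎

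**Corollary 4.3.** *Let $S$, $T$ and $S+T$ be maximal monotone on $X$. Then, for $t>1$, the function*
$$e_t(x,x^*):=\sup_{u\in X,\ v^*,w^*\in X^*}\{\langle v^*+w^*-x^*,x-u\rangle-t\gamma_S(u,v^*)-t\gamma_T(u,w^*)\}$$
*satisfies $(1-1/t)\,e_t\le\gamma_{S+T}\le e_t$.*

*Proof.* Take $Ax:=(x,x)$ and $N(x_1,x_2):=Sx_1\times Tx_2$. The gap of $N$ is $\gamma_S(x_1,x_1^*)+\gamma_T(x_2,x_2^*)$. It is nonnegative and vanishes exactly on $N$, so $N$ is maximal monotone and Corollary 4.2 applies. ∎

In reflexive spaces, the maximality of $A^{\mathrm T}NA$ holds when $\mathbb R_+(\operatorname{co}\operatorname{dom}N-A(X))=Y$, and that of $S+T$ holds when $\mathbb R_+(\operatorname{co}\operatorname{dom}S-\operatorname{co}\operatorname{dom}T)=X$ [13, Corollaries 4.2 and 4.3]. Even under the first condition, the passage from $g$ to $g_t$ is needed.

**Example 3.** Let $\omega$ be the closed sublinear function on $\mathbb R^2$ obtained by closing the function equal to $s\ln(s/x)$ for $x,s>0$ and to $+\infty$ elsewhere. Let $N(x,s):=\partial\omega(x,s+1)$ and $Ax:=(x,0)$. The qualification condition holds, and $M=A^{\mathrm T}NA$ is the operator of Example 2. Using the points of $\partial\omega$ over the origin, one gets $f_{\partial\omega}((0,1),v^*)\ge\omega(0,1)=+\infty$ for all $v^*$. Thus the function $g$ in the proof of Corollary 4.2 is infinite at $(0,0)$, whereas $f_M(0,0)=1$.
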